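# A Gauss–Markov Theorem for Endogenous Data: Semidefinite Regret Bounds for Order-Blind Methods in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract** In their usual forms, predict-then-optimize, estimate-then-optimize, integrated learning and decision-rule optimization all ignore the order in which observations arrived. We study how well any such *order-blind* method can decide from endogenous data. The setting is a linear model with Gaussian noise on $K$ context–decision pairs. An unknown, history-dependent mechanism samples pair $k$ within a fraction $\eta\le 1/2$ of a known planned number $m_k$ of times. For every design and every unconstrained quadratic decision problem with known curvature, we give a semidefinite program whose value $\mathsf S(\eta)$ equals the Gauss–Markov risk at $\eta=0$. An estimator built from its dual has regret at most $(1+\eta)\mathsf S(\eta)$. If $\sum_k1/m_k$ is below a universal constant, no order-blind method has worst-case regret below $\mathsf S(\eta/(500\log K))/150$. Similar bounds hold for finite sets of decisions or decision rules. Under the same condition, on every well-conditioned design with $d$ features equal to $\pm1$ and $n$ planned observations, the optimal order-blind regret for a quadratic problem driven by one coefficient is of order $(1+\eta^2d)/n$, and least squares attains it. On some other designs, least squares loses a factor of order $d$ to our estimator.

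**Keywords** Contextual stochastic optimization · Endogeneity · Minimax regret · Semidefinite programming

**Mathematics Subject Classification (2020)** 90C15 · 90C22 · 62C20

## 1 Introduction

Consider the decision problem

$$\min_{x\in\mathcal X}\ \Phi(x;\theta),\tag{1}$$

where the unknown parameter $\theta\in\mathbb R^d$ describes how a random outcome responds to a context and a decision. The parameter must be learned from a log of past operations. Such a log is endogenous, because earlier outcomes influenced which contexts and decisions appeared later.

Cao, Gao and Yang [3] analyze predict-then-optimize (PTO) and estimate-then-optimize (ETO) under arbitrary dependence of this kind. For linear models, and up to logarithms, they obtain a slow regret rate $\sqrt{d/\Lambda_n}$ and a fast rate $d/\Lambda_n$, where $\Lambda_n$ is the smallest eigenvalue of the design matrix. They leave open how integrated learning and decision-rule optimization perform on such data.

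Behind that question is a more basic one: for a given design and a given decision problem, what regret is achievable, and by which method? With exogenous Gaussian data and a quadratic objective, the answer is classical. Least squares is optimal, its risk is given by the Gauss–Markov formula, and a decision that depends on one coefficient need not pay for the other $d-1$. With endogenous data, the factor $d$ is known to be necessary for specially constructed designs [12, 15]. Those results do not say what happens on the design at hand.

We address this question for *order-blind* methods, whose output depends on the log only through the multiset of observations. This class includes PTO and ETO as defined in [3]. It also includes empirical minimization of any decision loss, distributionally robust versions of these methods, and cross-fitting with random folds, provided they use neither time stamps nor logged propensities.

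We work in a Gaussian linear model with $K$ context–decision pairs. The logging mechanism is unknown, and may move each sample count by a fraction $\eta\le1/2$ away from a known plan. Suppose the planned counts are large compared with $K$. For quadratic problems, our main result (Theorem 3) bounds the order-blind minimax regret by

$$\frac1{150}\,\mathsf S\Big(\frac{\eta}{500\log K}\Big)\ \le\ \mathsf{Reg}(\eta)\ \le\ (1+\eta)\,\mathsf S(\eta),\tag{2}$$

where $\mathsf S$ is the value of a semidefinite program of order $d+K$. The two sides evaluate the same program at tolerances that differ by a logarithmic factor. The upper bound is attained by a method-of-moments estimator whose weight matrix solves the dual program.

Theorem 2 gives the corresponding slow rate for finite sets of decisions or decision rules. Theorem 4 gives an explicit lower bound with no logarithm. These results show that the merit of least squares depends on the design. It is rate-optimal among order-blind methods on a large family of dense designs (Example 2), and loses a factor of order $d$ in a simple fixed-effects model (Example 3).

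The main difficulty is the lower bound. When $K>d$, the data obey $K-d$ overidentifying restrictions, and a mechanism that biases least squares will usually leave a trace in the residuals. We construct mechanisms that hide from all these restrictions at once. The construction rounds a solution of the semidefinite program by means of a stochastic integral, and then writes that integral as the difference of two dependent Gaussian vectors. These vectors drive the noise under two different parameters.

### 1.1 Related Literature

For independent data, [10, 8] give conditions under which plug-in methods outperform integrated ones. Decision-dependent uncertainty is treated with nonparametric learners in [19], and with time series data in [3].

Upper bounds for least squares under adaptive designs go back to [13, 1]. The closest lower bounds are those of Khamaru et al. [12], discussed further in [15]. They show that adaptivity can inflate the normalized squared error of one coordinate by a factor $d\log n$. Their bounds cover all estimators, even when the mechanism is known, but concern a worst-case design. Ours cover order-blind methods under an unknown mechanism, and apply to each design satisfying our assumptions. The bias of particular estimators under feedback is studied in [2, 16, 4]. The corrections in [5, 12, 16] use the order of the data.

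Adding correctly labeled observations and then shuffling is a form of monotone adversary. Such adversaries are studied for community detection in [17] and for noiseless classification in [14]. Pooled adaptive logs for binary classes of finite VC dimension are considered in [20].

Several of our tools come from elsewhere. The estimator is a generalized method of moments [9]. The diagonal multipliers in our program are those of structured robust control [6, 18]. Juditsky and Nemirovski [11] prove near-optimality of estimators designed by semidefinite programming for fixed Gaussian experiments, and our result is in that spirit. Splitting a martingale into two Gaussian vectors is a device attributed to Maurey; see [7].

## 2 Model Setup

### 2.1 Endogenous Data

There are $K\ge2$ context–decision pairs, which we call *cells*. Their feature vectors $\varphi_1,\dots,\varphi_K$ are nonzero and span $\mathbb R^d$. At step $i$, a *mechanism* uses the history and its own randomness either to stop or to select a cell $k_i$. It then observes

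$$y_i=\varphi_{k_i}^\top\theta+\epsilon_i ,$$

where $\epsilon_i\sim N(0,\sigma^2)$ conditionally on the history and on $k_i$. Let $N_k$ be the final number of observations in cell $k$.

**Assumption 1** *For known positive integers $m_1,\dots,m_K$ and a known $\eta\in(0,1/2]$, the counts satisfy $|N_k-m_k|\le\eta m_k$ for every $k$.*

We write $\mathcal M_\eta$ for the set of all mechanisms satisfying Assumption 1, and $n=\sum_km_k$. Let $A$ be the $K\times d$ matrix with rows $a_k^\top$, where

$$a_k=\sqrt{m_k}\,\varphi_k/\sigma,\qquad V=A^\top A,\qquad W=\operatorname{diag}(N_k/m_k).$$

Thus $V$ is the planned information matrix and $A^\top WA$ is the realized one.

### 2.2 Decision Problems

The regret of a decision $x$ is $\Phi(x;\theta)-\min_{x'}\Phi(x';\theta)$. We consider two forms of (1).

A *finite problem* has $2\le|\mathcal X|<\infty$ and $\Phi(x;\theta)=c_x^\top\theta$. An element of $\mathcal X$ may be a decision rule, in which case $c_x$ is its mean feature vector under a known target distribution of contexts.

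A *quadratic problem* has $\mathcal X=\mathbb R^r$ and $\Phi(x;\theta)=\|x\|_2^2-2x^\top L\theta$ for a known matrix $L$. Its regret is $\|x-L\theta\|_2^2$. An affine change of variables gives this form to any unconstrained quadratic objective whose Hessian is known and positive definite and whose linear term is affine in $\theta$.

*Example 1* A retailer chooses a promotion intensity $x$ at cost $x^2/2$. Expected revenue is $\theta_1x$ plus a linear function of the context. Up to a factor of two, this is a quadratic problem with $L\theta=\theta_1$. ♣

A method is *order-blind* if its decision is a function of the multiset $\mathcal D=\{(k_i,y_i)\}$ and an independent random seed. It may use the features, the plan, $\eta$ and $\sigma$. Define

$$\mathsf{Reg}(\eta)=\inf_{\widehat x\text{ order-blind}}\ \sup_{\theta\in\mathbb R^d,\ M\in\mathcal M_\eta}\mathbb E\Big[\Phi(\widehat x;\theta)-\min_x\Phi(x;\theta)\Big].$$

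We call $(\theta,M)$ an *instance*. The supremum is over pairs because the mechanism is unknown. Our lower bounds rely on this: the hard mechanisms vary with the parameter.

## 3 Statistical Estimation

Define the vector of normalized residual sums by

$$R_k(\vartheta)=\frac1{\sigma\sqrt{m_k}}\sum_{i:\,k_i=k}(y_i-\varphi_k^\top\vartheta),\qquad k=1,\dots,K.$$

It can be computed from $\mathcal D$, and it satisfies

$$R(\theta)-R(\theta+b)=WAb.\tag{3}$$

**Lemma 1** *For every instance, $R=R(\theta)$ satisfies $\mathbb E RR^\top\preceq(1+\eta)I$. Moreover, $\mathbb E f(R)\le\sqrt2\,\mathbb E f(g)$ for every seminorm $f$, where $g\sim N(0,I_K)$.*

*Proof* The coordinates of $R$ are martingale transforms of the noise with disjoint supports. They are therefore uncorrelated, and $\mathbb E R_k^2=\mathbb EN_k/m_k\le1+\eta$.

Now continue sampling until cell $k$ has $2m_k$ observations, and let $R'$ be the resulting residual vector. For $t\in\mathbb R^K$, the martingale ending at $t^\top R'$ has conditionally Gaussian increments whose variances sum to the constant $2\|t\|_2^2$. Its exponential martingale gives $R'\sim N(0,2I)$. Since $R$ is the conditional expectation of $R'$ given the original history, Jensen's inequality finishes the proof. □

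The same argument shows that the sums of the first $\lceil m_k/2\rceil$ noise terms in the cells are independent Gaussians. Least squares on those observations has error covariance at most $2V^{-1}$. Hence a method that knows the order recovers the exogenous rate, and any further loss below comes from ignoring the order.

We now introduce the central quantity. For a matrix $L$ with $d$ columns, let

$$\begin{aligned}\mathsf S_L(\eta)=\max\quad&\mathbb E\|Lb\|_2^2\\ \text{s.t.}\quad&\mathbb E zz^\top\preceq I,\\ &\mathbb E(z_k-a_k^\top b)^2\le\eta^2\,\mathbb E(a_k^\top b)^2,\qquad k=1,\dots,K,\end{aligned}\tag{4}$$

where the maximum is over centered Gaussian vectors $(b,z)\in\mathbb R^d\times\mathbb R^K$. This is a semidefinite program in the covariance matrix of $(b,z)$.

Here $b$ stands for an error in the parameter, and $z$ for the change (3) that it causes in the residuals. The first constraint asks that $z$ be no larger than noise. The others relax the relation $z=WAb$. At $\eta=0$ they force $z=Ab$, which gives the Gauss–Markov risk

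$$\mathsf S_L(0)=\operatorname{tr}(LV^{-1}L^\top).$$

By the triangle inequality in $L^2$, every feasible point satisfies

$$\mathbb E(a_k^\top b)^2\le(1-\eta)^{-2}\le4,\tag{5}$$

so the feasible set is compact. For $\eta>0$, a strictly feasible point is obtained by taking $b\sim N(0,V^{-1}/4)$ and letting $z$ be $Ab$ plus small independent isotropic noise. Strong duality therefore provides $Q\succeq0$ and $\lambda\ge0$ such that $\operatorname{tr}Q=\mathsf S_L(\eta)$ and, for all deterministic $(b,z)$,

$$\|Lb\|_2^2\le z^\top Qz+\sum_k\lambda_k\big[(z_k-a_k^\top b)^2-\eta^2(a_k^\top b)^2\big].$$

When $z=WAb$, every bracket is nonpositive by Assumption 1. Thus

$$\|Lb\|_2\le\|Q^{1/2}WAb\|_2\qquad\text{for all }b\in\mathbb R^d.\tag{6}$$

Our estimator is

$$\widehat\theta_Q\in\arg\min_\vartheta\ R(\vartheta)^\top QR(\vartheta).\tag{7}$$

The matrix $Q$ is computed before the data are seen, and (7) is a linear least squares problem.

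**Proposition 1** *For every instance, $\mathbb E\|L(\widehat\theta_Q-\theta)\|_2^2\le(1+\eta)\mathsf S_L(\eta)$.*

*Proof* Let $b=\widehat\theta_Q-\theta$. By (3) and (7), $Q^{1/2}WAb$ is the orthogonal projection of $Q^{1/2}R(\theta)$ onto the range of $Q^{1/2}WA$. Hence (6) gives $\|Lb\|_2\le\|Q^{1/2}R(\theta)\|_2$. Apply Lemma 1. □

This proof uses only that the noise has conditional mean zero and conditional variance at most $\sigma^2$. It therefore also covers the heteroscedastic noise allowed in [3].

## 4 Indistinguishable Parameters

This section shows that solutions of (4) describe errors that no order-blind method can detect. We need the planned counts to be large.

**Assumption 2** *The plan satisfies $\sum_k1/m_k\le c_0$, where $c_0$ is a universal constant.*

For equal counts, this asks that $n$ be at least a constant multiple of $K^2$. The proofs work with $c_0=10^{-10}$; we have not optimized any constant.

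**Definition 1** A Gaussian vector $b\in\mathbb R^d$ is *concealable with error $\delta$* if it can be realized on one probability space with two random instances $(\theta^\pm,M^\pm)$ and two multisets $\mathcal D^\pm$ such that:

(i) for each sign, given $(\theta^\pm,M^\pm)$, the multiset $\mathcal D^\pm$ has the law of the data under that instance;

(ii) $\theta^--\theta^+=b/6$ and $\mathbb P(\mathcal D^+\ne\mathcal D^-)\le\delta$;

(iii) if $\mathbb Eb=0$, then each of $\theta^\pm$ has the law of $b/4$, and $\theta^++\theta^-$ has the law of $\sqrt2\,b/3$.

The argument has three steps, whose proofs are in Section 6.

(I) We show that $b$ is concealable if, for some admissible random $W$, the vector $WAb$ is a stochastic integral with a bounded integrand (Lemma 2).

(II) Program (4) makes $z_k$ close to $a_k^\top b$ in mean square, whereas step (I) needs their ratio to be close to one, even when $a_k^\top b$ is nearly zero. We repair one coordinate by integrating it against a bounded feedback gain (Lemma 3).

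(III) The gains form a bounded diagonal matrix, so all coordinates can be repaired at once (Theorem 1).

**Lemma 2** *Let Assumptions 1 and 2 hold, and let $B$ be a standard Brownian motion in $\mathbb R^\nu$. Let $b=u+\Sigma B_1$ with $u$ and $\Sigma$ deterministic. Let $z=\int_0^1F_t\,dB_t\in\mathbb R^K$ with $F$ predictable and $\|F_t\|_{\rm op}\le2$. Define*

$$E=\big\{|z_k-a_k^\top b|\le\eta|a_k^\top b|\text{ for all }k\big\}.$$

*Then $b$ is concealable with error $\mathbb P(E^c)+6(\sum_k1/m_k)^{1/2}$.*

**Lemma 3** *Let $\beta_t$ and $\bar z_t$ be fixed linear functionals of $B_t$ with $\mathbb E(\bar z_1-\beta_1)^2\le\varepsilon^2\,\mathbb E\beta_1^2$, where $0<\varepsilon\le1/4$. For every $\eta\in(0,1/2]$, there is a predictable process $\alpha$ with $|\alpha_t|\le2$ such that*

$$\mathbb P\Big(\Big|\int_0^1\alpha_t\,d\bar z_t-\beta_1\Big|>\eta|\beta_1|\Big)\le4\exp\Big(-\frac{\eta}{24\varepsilon}\Big).$$

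To state the result of this section, set

$$\eta_*=\frac{\eta}{500\log K},\qquad\mathcal U=\big\{u\in\mathbb R^d:\ (\varphi_k^\top u)^2\le\varphi_k^\top V^{-1}\varphi_k\text{ for all }k\big\}.$$

The polytope $\mathcal U$ consists of the parameter changes that move each fitted value by at most its planned standard error.

**Theorem 1** *Under Assumptions 1 and 2, the following vectors are concealable with error $7\cdot10^{-5}$:*

(I) *the component $b$ of any pair $(b,z)$ that is feasible for (4) at tolerance $\eta_*$;*

(II) *$b\sim N(\eta u/2,\,V^{-1})$, for any $u\in\mathcal U$.*

The mechanisms used in the proof need only one round of feedback.

## 5 Performance Guarantees

In each lower bound below, we run an order-blind method on $\mathcal D^+$ and $\mathcal D^-$ with the same seed. The two decisions agree when $\mathcal D^+=\mathcal D^-$. By Definition 1(i), each of the two expected regrets is at most the method's worst-case regret.

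### 5.1 Slow Rate

For a finite problem, let $\mathsf S_{\mathcal X}(\eta)$ be the largest value of $\mathsf S_L(\eta)$ over the rows $L=(c_x-c_{x'})^\top$ with $x,x'\in\mathcal X$.

**Theorem 2 (Finite problems)** *Under Assumptions 1 and 2,*

$$\frac1{300}\sqrt{\mathsf S_{\mathcal X}(\eta_*)}\ \le\ \mathsf{Reg}(\eta)\ \le\ 10\sqrt{\mathsf S_{\mathcal X}(\eta)\log|\mathcal X|}.$$

*The upper bound does not need Assumption 2.*

*Proof* Write $\|b\|_{\mathcal X}=\max_{x,x'}(c_x-c_{x'})^\top b$.

For the upper bound, let $Q_{xx'}$ be the dual matrix for the pair $(x,x')$, and set $f(z)=\max_{x,x'}\|Q_{xx'}^{1/2}z\|_2$. Choose $\widehat\theta$ to minimize $f(R(\cdot))$, and then minimize $c_x^\top\widehat\theta$. With $b=\widehat\theta-\theta$, relations (6) and (3) bound the regret by

$$\|b\|_{\mathcal X}\le f(WAb)\le f(R(\theta))+f(R(\widehat\theta))\le2f(R(\theta)).$$

Each map $g\mapsto\|Q_{xx'}^{1/2}g\|_2$ has Gaussian mean and Lipschitz constant at most $\sqrt{\mathsf S_{\mathcal X}(\eta)}$. Gaussian concentration gives $\mathbb Ef(g)\le(1+2\sqrt{\log|\mathcal X|})\sqrt{\mathsf S_{\mathcal X}(\eta)}$. Lemma 1 now yields the bound.

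For the lower bound, take $b$ attaining $\mathsf S_{\mathcal X}(\eta_*)$ and apply Theorem 1(I). Let $h(\theta)=\max_x(-c_x^\top\theta)$ and $\omega=\mathbb Eh(b)$. By symmetry of $b$,

$$2\omega=\mathbb E\|b\|_{\mathcal X}\ge\sqrt{2\mathsf S_{\mathcal X}(\eta_*)/\pi}.$$

The smallest possible sum of the regrets of one decision under $\theta^+$ and $\theta^-$ is

$$\Delta=h(\theta^+)+h(\theta^-)-h(\theta^++\theta^-).$$

Definition 1(iii) gives $\mathbb E\Delta=(\frac12-\frac{\sqrt2}3)\omega\ge0.028\,\omega$. Choosing a decision that is optimal for $\theta^-$ shows that $0\le\Delta\le\|\theta^+\|_{\mathcal X}$.

By the Gaussian Poincaré inequality, the variance of $\|\theta^+\|_{\mathcal X}$ is at most the largest variance of $(c_x-c_{x'})^\top\theta^+$. That variance is at most $\frac\pi2(\mathbb E\|\theta^+\|_{\mathcal X})^2$. Since $\mathbb E\|\theta^+\|_{\mathcal X}=\omega/2$, we get $\mathbb E\Delta^2\le\omega^2$. The Cauchy–Schwarz inequality now gives

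$$2\,\mathsf{Reg}(\eta)\ge\mathbb E\big[\Delta\,\mathbf 1\{\mathcal D^+=\mathcal D^-\}\big]\ge(0.028-0.01)\,\omega,$$

which proves the claim. □

### 5.2 Fast Rate

**Theorem 3 (Quadratic problems)** *Under Assumptions 1 and 2,*

$$\frac1{150}\,\mathsf S_L(\eta_*)\ \le\ \mathsf{Reg}(\eta)\ \le\ (1+\eta)\,\mathsf S_L(\eta).$$

*The upper bound holds for the decision $\widehat x=L\widehat\theta_Q$ and does not need Assumption 2.*

*Proof* The upper bound is Proposition 1. Let $b$ be concealable with error at most $10^{-4}$. When $\mathcal D^+=\mathcal D^-$, the two regrets sum to at least $\frac12\|L(\theta^--\theta^+)\|_2^2=\|Lb\|_2^2/72$. Every Gaussian vector $Y$, centered or not, satisfies $\mathbb E\|Y\|_2^4\le3(\mathbb E\|Y\|_2^2)^2$. By the Cauchy–Schwarz inequality,

$$\mathsf{Reg}(\eta)\ge\frac{1-\sqrt{3\cdot10^{-4}}}{144}\,\mathbb E\|Lb\|_2^2\ge\frac1{150}\,\mathbb E\|Lb\|_2^2.\tag{8}$$

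Apply this to a maximizer of (4) at tolerance $\eta_*$, using Theorem 1(I). □

The result carries over locally to the nonlinear models of [3].

**Corollary 1** *Let the mean in cell $k$ be $\mu_k(\theta)$, twice continuously differentiable near a known point $\theta_0$, with the same Gaussian noise. Suppose the vectors $\varphi_k=\nabla\mu_k(\theta_0)$ are nonzero and span $\mathbb R^d$. Use the plan $(tm_k)_k$, and restrict the parameter to $\|\theta-\theta_0\|_2\le t^{-1/3}$. As the integer $t\to\infty$, both bounds of Theorem 3 hold up to a factor $1+o(1)$.*

*Proof* On this ball, the means differ from their linearizations by $O(t^{-2/3})$. The residual vector used in Proposition 1 therefore changes by $O(t^{-1/6})$, which gives the upper bound.

Under any mechanism, the Kullback–Leibler divergence between the two models is $O(t\cdot t^{-4/3})=o(1)$. By (5), the parameters $\theta_0+\theta^\pm$ from Theorem 1 lie within $O_{\mathbb P}(t^{-1/2})$ of $\theta_0$. Thus the probability that the datasets differ or a parameter leaves the ball is at most $7\cdot10^{-5}+o(1)$, and (8) still applies. □

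We next compare the minimax regret with that of least squares PTO, whose decision is $L\widehat\theta_{\rm LS}$.

**Theorem 4 (Explicit bounds)** *For a quadratic problem under Assumptions 1 and 2,*

$$\mathsf{Reg}(\eta)\ge\frac1{150}\Big(\mathsf S_L(0)+\frac{\eta^2}4\max_{u\in\mathcal U}\|Lu\|_2^2\Big).$$

*Least squares PTO has expected regret at most $3\,\mathsf S_L(0)+12\,\eta^2d\,\|LV^{-1/2}\|_{\rm op}^2$ on every instance.*

*Proof* The lower bound follows from (8) and Theorem 1(II). For the upper bound, let $\tilde A=AV^{-1/2}$, which has orthonormal columns. Then

$$\widehat\theta_{\rm LS}-\theta=V^{-1/2}(\tilde A^\top W\tilde A)^{-1}\tilde A^\top R(\theta),\qquad\|(\tilde A^\top W\tilde A)^{-1}-I\|_{\rm op}\le2\eta.$$

By Lemma 1, the second-moment matrix of $\tilde A^\top R(\theta)$ is at most $\frac32I_d$. Split the inverse into $I$ and the remainder, and use $\|v+v'\|_2^2\le2\|v\|_2^2+2\|v'\|_2^2$. □

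The maximum over $\mathcal U$ is the min–max regret of a robust optimization problem with uncertainty set $\mathcal U$. So an order-blind method must pay for errors of a fraction of a standard error in every fitted value, with signs chosen adversarially.

*Example 2 (Least squares is optimal)* In Example 1, take any design with $\varphi_k\in\{-1,1\}^d$ and $\frac12I\preceq\frac1n\sum_km_k\varphi_k\varphi_k^\top\preceq2I$. Then $\varphi_k^\top V^{-1}\varphi_k\ge\sigma^2d/(2n)$, so $\mathcal U$ contains $\sigma\sqrt{d/(2n)}$ times the first coordinate vector. Under Assumption 2, Theorem 4 gives

$$\mathsf{Reg}(\eta)\asymp\frac{\sigma^2(1+\eta^2d)}n,$$

with universal constants, and least squares attains this rate. For constant $\eta$, no order-blind method removes the factor $d$ in the fast rate of [3] on any of these designs. Feedback begins to matter once it can move a fraction $d^{-1/2}$ of the counts. ♣

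*Example 3 (Least squares is not optimal)* Consider $J$ small stores and one large store. Each has its own intercept, and all share the coefficient $\theta_1$ of a logged decision $\pm1$, so $d=J+2$. The plan has an even number $m$ of observations in each small-store cell and $Jm$ in each large-store cell. Thus $n=4Jm$. Let $L\theta=\theta_1$ and $\eta=1/2$.

The coefficient $\theta_1$ is half the difference between the two large-store means. Hence (5) gives $\mathsf S_L(\eta)\le16\sigma^2/n$, and estimator (7) has regret at most $24\sigma^2/n$.

Now let $\theta=0$, and let the large store follow the plan. In each small store, observe both levels $m/2$ times, and let $U$ be the sum of these outcomes. Add $m$ observations at level $-1$ if $U>0$, and at level $+1$ otherwise. Given $U$, half the difference between the two sample means has expectation $|U|/(3m)$.

Least squares averages these half-differences over stores, with weights proportional to $N_+N_-/(N_++N_-)$. The weight is $3m/8$ for each small store and $Jm/2$ for the large store, so the small stores receive a share $3/7$. The bias is therefore $\frac\sigma7\sqrt{2/(\pi m)}$, and the regret of least squares is at least $\sigma^2(d-2)/(20n)$. ♣

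## 6 Proofs for Section 4

### 6.1 Proof of Lemma 2

Write $\varepsilon_0=\sum_k1/m_k$. Assumption 2 implies $m_k\ge4$.

*Step 1: two Gaussian vectors.* Let $H_t=\frac13\binom{I_\nu}{F_t}$, so that $\|H_t\|_{\rm op}\le1$. Let $B'$ be an independent standard Brownian motion in $\mathbb R^{\nu+K}$. Define

$$\binom{g^\pm}{e^\pm}=\int_0^1(I-H_tH_t^\top)^{1/2}\,dB'_t\ \pm\int_0^1H_t\,dB_t ,$$

with $g^\pm\in\mathbb R^\nu$ and $e^\pm\in\mathbb R^K$. For each sign, the underlying continuous martingale has quadratic variation $tI$. By Lévy's characterization, $(g^\pm,e^\pm)$ is standard Gaussian. In particular, $g^+$ is independent of $e^+$, and $g^-$ of $e^-$. Also,

$$g^+-g^-=\tfrac23B_1,\qquad e^+-e^-=\tfrac23z.$$

The upper left block of $I-H_tH_t^\top$ is $\frac89I$, so $(g^++g^-)/2\sim N(0,\frac89I)$. Set

$$\theta^\pm=\mp\tfrac1{12}u-\tfrac14\Sigma g^\pm.$$

Then $\theta^--\theta^+=b/6$, and Definition 1(iii) holds.

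On $E$, write $z_k=w_ka_k^\top b$ with $|w_k-1|\le\eta$, taking $w_k=1$ if $a_k^\top b=0$. Let $N_k$ be $m_kw_k$ rounded toward $m_k$. Off $E$, let $N_k=m_k$. These counts satisfy Assumption 1.

*Step 2: the mechanisms.* Fix a sign and a value $g$ of $g^\pm$, which fixes $\theta^\pm$. Let $\ell_k=\lceil m_k/2\rceil$ and $r_k=\frac14\sqrt{m_k/\ell_k}$, so that $r_k^2\le1/8$. The mechanism $M^\pm$ contains $g$ as a constant and works as follows.

1. It samples each cell $\ell_k$ times. It sums the outcomes minus $\varphi_k^\top\theta^\pm$, divides by $\sigma\sqrt{\ell_k}$, and calls the result $\xi_k$.
2. It forms $e_k=r_k\xi_k+\sqrt{1-r_k^2}\,\xi'_k$, with independent standard normal variables $\xi_k'$.
3. It draws the counts from the conditional law of $N$ given $(g^\pm,e^\pm)=(g,e)$, and samples each cell $N_k-\ell_k\ge0$ more times.

Under the parameter $\theta^\pm$, the vector $e$ is standard Gaussian for every $g$. Hence, for standard Gaussian $g$, the triple $(g,e,N)$ has the law of $(g^\pm,e^\pm,N)$. Given this triple, the cells are independent, and the noise vector of cell $k$, divided by $\sigma$, has law

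$$N\big(r_ke_kp_k,\ I_{N_k}-r_k^2p_kp_k^\top\big).\tag{9}$$

Here $p_k$ is the unit vector whose first $\ell_k$ entries equal $\ell_k^{-1/2}$ and whose other entries vanish.

We may therefore construct both datasets on the space of Step 1. Given $(B,B')$, draw the noise from (9) with $e=e^\pm$ and add the means under $\theta^\pm$. Any conditional coupling of the two draws satisfies Definition 1(i).

Let $P^\pm$ be the conditional law of the outcomes given $(B,B')$, after a uniformly random permutation within each cell. Let $\bar P^\pm$ have the same law of cell sums, but with the centered outcomes in each cell replaced by an independent isotropic Gaussian vector of variance $\sigma^2$ on the sum-zero subspace.

*Step 3: the cell sums.* Given $(B,B')$, the sum in cell $k$, divided by $\sigma\sqrt{m_k}$, is Gaussian with

$$\text{mean }\ \frac{N_k}{m_k}a_k^\top\theta^\pm+\frac{e_k^\pm}4,\qquad\text{variance }\ \frac{N_k}{m_k}-\frac1{16}\ge\frac7{16}.$$

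On $E$, the two means differ by $\frac16(w_k-N_k/m_k)\,a_k^\top b$. Since $|a_k^\top b|\le2|z_k|$ there, this difference is at most $|z_k|/(3m_k)$ in absolute value. Using $\mathbb Ez_k^2\le4$, we obtain

$$\mathbb E\big[\mathbf 1_E\,\mathrm{KL}(\bar P^+\|\bar P^-)\big]\le\varepsilon_0.\tag{10}$$

*Step 4: the centered outcomes.* Fix a cell and a sign, and drop their indices. Let $\iota=N^{-1/2}(1,\dots,1)$. Write $p=\kappa\iota+\kappa'q$, where $q$ is a unit vector orthogonal to $\iota$ and $\kappa^2+\kappa'^2=1$. Let $T$ be the cell sum, standardized conditionally on $(B,B')$. Then $T$ is standard normal and independent of $(B,B')$.

Condition also on $T$. By (9), the $q$-coordinate of the scaled noise is $N(a,v)$, where

$$a=r\kappa'e-\frac{r^2\kappa\kappa'}{\sqrt{1-r^2\kappa^2}}\,T,\qquad v=\frac{1-r^2}{1-r^2\kappa^2}\in\Big[\frac78,1\Big].$$

The coordinates orthogonal to $\iota$ and $q$ are independent standard normals. Let $f$ be the density of $N(a,v)$ with respect to $N(0,1)$. Its squared norm in Gaussian $L^2$ is

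$$\|f\|^2=\frac{\exp(a^2/(2-v))}{\sqrt{v(2-v)}}.$$

Since $a^2\le2r^2(e^2+T^2)\le(e^2+T^2)/4$, we have $\mathbb E\|f\|^2\le3$.

After the random permutation, the centered scaled noise has density $s\mapsto\mathbb E_\pi f(\langle s,\pi q\rangle)$ with respect to the standard Gaussian law on $\iota^\perp$. Let $f_j$ be the coefficients of $f$ in the orthonormal Hermite basis. The $\chi^2$ divergence of this density equals

$$\sum_{j\ge1}f_j^2\ \mathbb E_\pi\langle q,\pi q\rangle^j.$$

We have $\mathbb E_\pi\pi q=0$ and $\mathbb E_\pi(\pi q)(\pi q)^\top=(I-\iota\iota^\top)/(N-1)$. The term $j=1$ therefore vanishes. For $j\ge2$, we use $|\langle q,\pi q\rangle|^j\le\langle q,\pi q\rangle^2$. The divergence is thus at most $\|f\|^2/(N-1)\le4\|f\|^2/m$.

Since $\mathrm{KL}\le\chi^2$, the chain rule and a sum over cells give

$$\mathbb E\,\mathrm{KL}(P^\pm\|\bar P^\pm)\le12\,\varepsilon_0.\tag{11}$$

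By (10), (11), Pinsker's inequality and Jensen's inequality,

$$\mathbb E\big[\mathbf 1_E\,\mathrm{TV}(P^+,P^-)\big]\le2\sqrt{6\varepsilon_0}+\sqrt{\varepsilon_0/2}\le6\sqrt{\varepsilon_0}.$$

A conditional maximal coupling of $P^+$ and $P^-$ completes the proof. □

### 6.2 Proof of Lemma 3

If $\mathbb E\beta_1^2=0$, take $\alpha=0$. Otherwise, rescale so that $\beta$ is a standard Brownian motion. Let $c=\mathbb E\bar z_1\beta_1\ge1-\varepsilon\ge3/4$. Orthogonal decomposition gives

$$\bar z=c(\beta+\gamma\tilde B),\qquad0\le\gamma\le4\varepsilon/3.$$

If $\gamma=0$, take $\alpha=1/c$. Otherwise $\tilde B$ is a standard Brownian motion independent of $\beta$.

Let $\mathbb E_t$ denote conditional expectation given $B$ up to time $t$, and let $h_t=\mathbb E_t|\beta_1|$. Then $dh_t=h'_t\,d\beta_t$ with $h'_t=\mathbb E_t\operatorname{sign}(\beta_1)\in[-1,1]$. Almost surely, $h$ is continuous and positive on $[0,1]$. Hence the linear equation

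$$d\rho_t=\frac{\gamma(1+\rho_th'_t)}{h_t}\,d\tilde B_t,\qquad\rho_0=0,$$

has a unique continuous solution on $[0,1]$. Let $\tau$ be the first time at which $|\rho_t|=\eta$, with $\tau=\infty$ if there is none. Set

$$\alpha_t=c^{-1}(1+\rho_th'_t)\,\mathbf 1\{t\le\tau\}.$$

Then $|\alpha_t|\le\frac43\cdot\frac32=2$. The processes $\rho$ and $h$ have zero covariation. On $\{\tau=\infty\}$, integration by parts therefore gives

$$\int_0^1\alpha_t\,d\bar z_t=\beta_1+\int_0^1\rho_t\,dh_t+\int_0^1h_t\,d\rho_t=\beta_1+\rho_1|\beta_1|.$$

It remains to bound $\mathbb P(\tau\le1)$. The stopped process $\rho$ has quadratic variation at most $4\varepsilon^2\mathcal I$, where $\mathcal I=\int_0^1h_s^{-2}ds$.

We have $h_s\ge|\beta_s|$ and $h_s\ge\sqrt{2(1-s)/\pi}$, so $h_s^{-2}\le3/(\beta_s^2+1-s)$. For $s>t$, the conditional density of $\beta_s$ is at most $(2\pi(s-t))^{-1/2}$. Consequently,

$$\mathbb E_t\int_t^1h_s^{-2}\,ds\le\frac{3\pi}{\sqrt{2\pi}}\int_t^1\frac{ds}{\sqrt{(s-t)(1-s)}}=\frac{3\pi^2}{\sqrt{2\pi}}<12.$$

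Write $\mathcal I^j$ as $j!$ times an integral over ordered times, and condition successively, as in Khasminskii's lemma. This gives $\mathbb E\mathcal I^j\le j!\,12^j$, and hence $\mathbb E\exp(\mathcal I/24)\le2$. The exponential inequality for continuous local martingales now yields

$$\mathbb P(\tau\le1)\le\mathbb P(\mathcal I>\eta/\varepsilon)+2\exp\Big(-\frac{\eta^2}{8\varepsilon\eta}\Big)\le4\exp\Big(-\frac\eta{24\varepsilon}\Big).\qquad\square$$

### 6.3 Proof of Theorem 1

For (I), represent the feasible pair as $(\Sigma B_1,ZB_1)$, where $ZZ^\top\preceq I$. For each $k$, apply Lemma 3 with $\beta_t=a_k^\top\Sigma B_t$, $\bar z_t=(ZB_t)_k$ and $\varepsilon=\eta_*$. Let $\alpha_{k,t}$ be the resulting gain, and set

$$F_t=\operatorname{diag}(\alpha_{1,t},\dots,\alpha_{K,t})\,Z.$$

Then $\|F_t\|_{\rm op}\le2$. By a union bound, the event $E$ of Lemma 2 satisfies $\mathbb P(E^c)\le4K^{1-500/24}\le10^{-5}$. Lemma 2 gives the claim, since $6\sqrt{c_0}=6\cdot10^{-5}$.

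For (II), let $b=\eta u/2+V^{-1/2}B_1$ and $s_k^2=a_k^\top V^{-1}a_k$. Since $u\in\mathcal U$, we have $|\mathbb Ea_k^\top b|\le\eta s_k/2$. Also $\mathbb E|a_k^\top b|\ge\sqrt{2/\pi}\,s_k$. The constant $\rho_k=-\mathbb Ea_k^\top b/\mathbb E|a_k^\top b|$ therefore satisfies $|\rho_k|\le\eta$. Define

$$z_k=a_k^\top b+\rho_k|a_k^\top b|.$$

Then $\mathbb Ez=0$ and $\mathbb P(E)=1$. Moreover, $z=\int_0^1F_t\,dB_t$ with

$$F_t=\operatorname{diag}\big(1+\rho_k\,\mathbb E_t\operatorname{sign}(a_k^\top b)\big)\,AV^{-1/2}.$$

This matrix has operator norm at most $3/2$, so Lemma 2 applies. □

## 7 Conclusion

For Gaussian linear models on finitely many cells, with large sample counts that stay near a known plan, one semidefinite program bounds the order-blind minimax regret from both sides. Its dual supplies an estimator. Its primal supplies mechanisms against which no order-blind choice of loss, regularizer or decision rule can beat the lower bound.

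Three questions remain open. The two sides of (2) use tolerances that differ by a factor of order $\log K$, and we have not shown that the two values of the program are comparable for every design. Assumption 2 excludes continuous contexts. Finally, nonlinear models are covered only locally.
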